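\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{translation}{Translation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ag}{\textsc{Ag}}
\newcommand{\LG}{\mathbf{L}}
\newcommand{\lo}[1]{\mathbf{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diam}[1]{\langle #1\rangle}
\newcommand{\step}{\mathsf{step}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\Path}{\mathsf{Path}}
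\newcommand{\Inv}{\mathit{Inv}}

\title{Complexity through Transfer for Modal Logic with Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent modal logics with fixed-point operators in which each agent, or group of agents, is interpreted over its own class of frames. Assuming only that these classes are nonempty and closed under isomorphism, disjoint unions and generated subframes, we prove a transfer theorem: satisfiability for the combined logic is decidable if and only if it is decidable for the $\mu$-calculus over each class. The reduction takes exponential time, and its queries are automata with polynomially many states and propositional variables. It yields an $\EXP$ upper bound whenever each class has the same $\mu$-calculus theory as a class that is MSO-interpretable in labelled binary trees. This covers all combinations of the conditions $D,T,B,4,5$, for which the earlier general bound was $2\EXP$, and also non-Horn conditions such as linearity and converse well-foundedness of transitive frames. Finally, we determine exactly which combinations of $D,T,B,4,5$ have the finite model property.
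\end{abstract}

\section{Introduction}

We consider the multi-modal $\mu$-calculus \cite{Kozen83} over models in which different agents obey different, arbitrary, frame conditions. We give one translation that reduces satisfiability for such a logic to satisfiability for its components, and we derive decidability, complexity and finite-model results from it.

Aceto, Achilleos, Anastasiadi, Francalanza and Ing\'olfsd\'ottir \cite{AAAFI22} introduced these logics for the conditions $D,T,B,4,5$. Using a separate translation for each condition, they placed satisfiability in $\EXP$ for the logics with conditions among $D,T,4$, and for formulas without least fixed points when the conditions are among $D,T,B$. The journal version \cite{AAAFI24} proves a $2\EXP$ bound for all combinations of the five conditions, which is the best published general bound that we know of. D'Agostino and Lenzi had studied $\lo{S5}$ frames \cite{DL13} and finite symmetric frames \cite{DL15}. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{BBF21} prove decidability for many single-agent logics of weakly transitive frames.

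A logic whose agents obey independent conditions is called a \emph{fusion}. Without recursion, decidability and the finite model property transfer from the components to their fusion \cite{KW91,FS96,Wolter98}. With recursion, we know of transfer results only under additional hypotheses or for weaker languages. The fusions of description logics in \cite{BLSW02} do not allow a recursive operator to range over several components. The results on dynamic logic in \cite{KSZ20,RS23} assume that the components admit filtration. Hausmann and Schr\"oder \cite{HS24} give an $\EXP$ criterion for coalgebraic $\mu$-calculi that is stable under fusion, but it concerns conditions on a single transition step, which symmetry and transitivity are not. Pacheco \cite{Pacheco25} studies the alternation hierarchy over fusions.

The classical transfer proofs treat the modal subformulas of the other components as atoms, and glue models at states that agree on these atoms. This is unsound for least fixed points. The formula $\mu X.(\diam{\alpha}X\lor\diam{\beta}X)$ is unsatisfiable, yet each component can satisfy it by leaving the obligation to the other. Moreover, symmetric agents can pass an obligation back to the state it came from.

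Our results are the following. Throughout, frame classes are nonempty and closed under isomorphism, disjoint unions and generated subframes.
\begin{enumerate}
\item Satisfiability for a fusion is decidable if and only if it is decidable for each component (Theorem~\ref{thm:transfer} and Corollary~\ref{cor:dec}). The classes need not be first-order or Horn definable, and they need not have a tree model property or a finite model property. Exponential-time decidability of nonemptiness for alternating automata also transfers, when time is measured by the number of automaton states and propositional variables.
\item Satisfiability is in $\EXP$ if each component has the theory of a class that is MSO-interpretable in labelled binary trees. It is $\EXP$-complete if, in addition, one component has a rooted frame with at least three states and another has one with at least two (Corollary~\ref{cor:exp}). This closes the gap between $\EXP$ and $2\EXP$ in \cite{AAAFI24}, and it also covers agents with logics such as $\lo{GL}$, $\lo{Grz}$ and $\lo{S4.3}$.
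\item A logic with conditions among $D,T,B,4,5$ has the finite model property if and only if no agent has logic $\lo{B}$, $\lo{DB}$ or $\lo{TB}$, and at most one has logic $\lo{B4}$ or $\lo{S5}$ (Theorem~\ref{thm:cube}). This answers a question of \cite{AAAFI22} and corrects a remark made there.
\end{enumerate}

Several of our tools are borrowed. We glue models into a cactus, as in \cite{GP92,FS96}. We summarize parts of a play by their endpoints and largest priority, as in \cite{Vardi98,Wal01}. Our algorithm evaluates a nested fixed point with satisfiability queries, as in \cite{HS24}. The new step is to make each query a $\mu$-calculus question about one entire frame of one component. By contrast, Muchnik's theorem on tree-like structures \cite{Wal02} would need a decidable monadic second-order (MSO) theory.

Section~\ref{sec:back} fixes the definitions and lists the results we use. Section~\ref{sec:transl} proves the transfer theorem and the complexity bounds. Section~\ref{sec:finite} treats finite models, and Section~\ref{sec:concl} states open questions.

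\section{Definitions and Background}\label{sec:back}

\subsection{The Multi-Modal Logics with Recursion}

Fix a finite set $\Ag$ of agents. Formulas are the closed expressions of the grammar
\[
\varphi ::= p \mid \neg p \mid \mathtt{tt} \mid \mathtt{ff} \mid X \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \diam{\alpha}\varphi \mid [\alpha]\varphi \mid \mu X.\varphi \mid \nu X.\varphi ,
\]
where $\alpha\in\Ag$, and $|\varphi|$ is the length of $\varphi$. They have their usual semantics on Kripke models $\M=(W,R,V)$, where $R_\alpha(w)$ denotes the set of $\alpha$-successors of $w$. For $A\subseteq\Ag$ we put $[A]\varphi=\bigwedge_{\alpha\in A}[\alpha]\varphi$, and $\Inv(\varphi)=\nu X.(\varphi\land[\Ag]X)$. A \emph{bounded morphism} is a function whose graph is a bisimulation. A frame is \emph{rooted} if all its states are reachable from one of them.

\begin{definition}
A \emph{frame class} for $A\subseteq\Ag$ is a nonempty class of frames, with one relation for each agent in $A$, that is closed under isomorphism, disjoint unions and generated subframes. A \emph{logic} $\LG=\C_1\otimes\dots\otimes\C_k$ consists of a partition of $\Ag$ into \emph{groups} $A_1,\dots,A_k$ and a frame class $\C_i$ for each $A_i$. An \emph{$\LG$-frame} is a frame whose reduct to $A_i$ belongs to $\C_i$ for every $i$.
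\end{definition}

Closing a class under the three operations does not change the formulas that are satisfiable over it. The frames of any consistent normal modal logic form a frame class. Agents in the same group may interact in any way. We say that $\LG$, or a frame class, has the \emph{finite model property} if each formula that is satisfiable over its frames is satisfiable over a finite one.

\begin{example}
The conditions $D$ (serial), $T$ (reflexive), $B$ (symmetric), $4$ (transitive) and $5$ (euclidean) define fifteen single-agent classes:
\[
\lo K,\ \lo D,\ \lo T,\ \lo{K4},\ \lo{D4},\ \lo{S4},\ \lo{K5},\ \lo{D5},\ \lo{K45},\ \lo{D45};\qquad \lo B,\ \lo{DB},\ \lo{TB};\qquad \lo{B4},\ \lo{S5}.
\]
The logics of \cite{AAAFI22} assign one of these classes to each agent. We call them \emph{classical}.
\end{example}

\paragraph{Automata}
We call the states of an alternating automaton \emph{modes}, to keep them apart from the states of a model.

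\begin{definition}
An \emph{automaton} $\A=(P,Q,q_I,\Omega,\delta)$ has a finite set $P$ of propositional variables, a finite set $Q$ of modes, an initial mode $q_I$, and priorities $\Omega:Q\to\{0,\dots,d\}$. Each transition $\delta(q)$ is a \emph{test} $S\subseteq 2^P$, or one of $\bigvee Q'$, $\bigwedge Q'$, $\diam{\alpha}q'$, $[\alpha]q'$, where $Q'\subseteq Q$ and $q'\in Q$. The \emph{size} of $\A$ is $|P|+|Q|+d$.
\end{definition}

Tests are given as lists, so an automaton of size $n$ has a description of length $2^{O(n)}$.

The \emph{acceptance game} on a model has positions $(w,q)$, of priority $\Omega(q)$. At a test $S$ the play ends, and Eve wins if and only if $V(w)\cap P\in S$. At $\bigvee Q'$ Eve, and at $\bigwedge Q'$ Adam, moves to some $(w,q')$ with $q'\in Q'$. At $\diam{\alpha}q'$ Eve, and at $[\alpha]q'$ Adam, moves to some $(v,q')$ with $v\in R_\alpha(w)$. A player who cannot move loses. Eve wins an infinite play if the largest priority that occurs infinitely often is even.

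The automaton \emph{accepts} $(\M,w)$ if Eve wins from $(w,q_I)$. It is \emph{nonempty over} a class if it accepts a pointed model on a frame of that class. We also allow nested expressions as transitions and in place of $q_I$. Each subexpression then counts as an auxiliary mode of priority $0$.

\begin{definition}
A frame class, or a logic, is \emph{tractable} if nonemptiness over its frames is decidable in time $2^{\poly(n)}$ for automata of size $n$.
\end{definition}

\subsection{Known Results}

\begin{theorem}[\cite{EJ91,Wilke01}]\label{thm:aut}
Each formula $\varphi$ has an equivalent automaton of size $O(|\varphi|)$, computable in time $2^{O(|\varphi|)}$. Each automaton can be effectively converted into an equivalent formula. In particular, acceptance is invariant under bisimulation.
\end{theorem}

Thus satisfiability for a tractable logic is in $\EXP$.

\begin{theorem}[\cite{EJ91,Zielonka98}]\label{thm:pos}
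In a parity game with finitely many priorities, Eve has a positional strategy that wins from all of her winning positions.
\end{theorem}

\begin{theorem}[\cite{Piterman07}]\label{thm:det}
A nondeterministic B\"uchi word automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be constructed in time polynomial in this bound and the size of the alphabet.
\end{theorem}

\begin{theorem}[\cite{Rabin69,Vardi98}]\label{thm:trees}
Every MSO-definable set of labelled infinite binary trees is recognized by a nondeterministic parity tree automaton. Nonemptiness of a two-way alternating parity automaton on such trees, with at most $m$ states and priorities, is decidable in time $2^{\poly(m)}$ times a polynomial in the length of its description.
\end{theorem}

\begin{theorem}[\cite{FL79,Kozen83,Kozen88}]\label{thm:K}
The single-agent $\mu$-calculus over all frames has an $\EXP$-hard satisfiability problem and the finite model property.
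\end{theorem}

\section{Complexity through Translations}\label{sec:transl}

\subsection{Translating Towards the Components}

Fix a logic $\LG=\C_1\otimes\dots\otimes\C_k$ with $k\ge2$, and an automaton $\A=(P,Q,q_I,\Omega,\delta)$ of size $n$ without nested expressions. A mode $q$ is \emph{$j$-modal} if $\delta(q)$ is a modality of an agent in $A_j$. It is \emph{foreign to $i$} if it is $j$-modal for some $j\ne i$.

\subsubsection{The Local Translation}

Let $\Pi=\{0,\dots,d\}$ and $H=Q\times\Pi\times Q$. An \emph{arc} $(q,p,q')\in H$ describes a part of a play that leads from mode $q$ to mode $q'$ and has largest priority $p$. A \emph{profile} is a triple $\pi=(U,\Theta,J)\in 2^P\times2^Q\times2^H$. A \emph{label} is a pair $\ell=(\pi,E)$ of a profile and a \emph{link} $E\subseteq H$.

Informally, $U$ is the valuation of a state and $\Theta$ lists the modes that are winning there. The set $J$ describes the ways in which a play can leave the state and return to it. The link $E$ describes the ways in which a play can reach the state from the root of the current frame.

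We identify labels with valuations of $|P|+|Q|+2|H|$ propositional variables. Hence any condition on the current label $\ell=((U,\Theta,J),E)$ is a test.

\begin{translation}\label{tr:local}
Let $1\le i\le k$, let $S$ be a set of labels, and let $\pi$ be a profile or the symbol $*$. The automaton $\B(i,\pi,S)$ uses only the agents in $A_i$. It has a mode $\inv$ of priority $0$, and a mode $(h,e)$ of priority $e$ for each $h\in H$ and $e\in\Pi$. For $h=(q_0,p,q)$ put
\[
\nxt(h,e,q')=\big((q_0,\max(p,e),q'),\,e\big),
\]
and define the expression $\step_i(h)$ as follows.
\begin{itemize}
\item If $q$ is not foreign to $i$, it is $\delta(q)$ with each mode $q'$ replaced by $\nxt(h,\Omega(q),q')$. A test of $\A$ is applied to $U$.
\item If $q$ is foreign to $i$, it is
\[
(q\in\Theta)\ \land \bigwedge_{(e,q')\in\Pi\times Q}\Big(\big((q,e,q')\notin J\big)\lor\nxt(h,e,q')\Big).
\]
\end{itemize}
The transition of $(h,e)$ is $(h\in E)\land\step_i(h)$, and that of $\inv$ is $(\ell\in S)\land[A_i]\inv$. For $\pi=(U_0,\Theta_0,J_0)$ the initial expression is
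\[
\inv\ \land\ \big(\ell=(\pi,J_0)\big)\ \land\bigwedge_{q\in\Theta_0,\ q\text{ is $i$-modal}}\step_i(q,0,q).
\]
For $\pi=*$ it is $\inv\land\step_i(q_I,0,q_I)$.
\end{translation}

The automaton $\B(i,\pi,S)$ has size $\poly(n)$, it is computable in time $2^{\poly(n)}$, and its nonemptiness is preserved when $S$ grows.

A \emph{witness} for $(i,\pi,S)$ is a pointed model $(N,r)$ on a frame of $\C_i$ that is accepted by $\B(i,\pi,S)$ and has all its labels in $S$. We call $r$ its \emph{root}. If $\B(i,\pi,S)$ accepts a pointed model over $\C_i$, then the submodel generated by the point is a witness, because of the mode $\inv$.

\begin{remark}
The automaton cannot recognize the root when a play returns there, since we have no nominals. It does not need to. Every visit to every state is checked against the link of that state, and the link of the root is required to be $J_0$.
\end{remark}

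\subsubsection{Composing the Local Models}

A \emph{trace} in an infinite sequence of links $E_0E_1\cdots$ is a sequence of arcs $(q_m,p_m,q_{m+1})\in E_m$, for all $m$ from some index on. The sequence of links is \emph{good} if $\limsup_m p_m$ is even for each of its traces.

A B\"uchi automaton with $O(n^2)$ states recognizes the sequences that are not good. It guesses an odd $p$ and a trace whose priorities are at most $p$ and infinitely often equal to $p$. By Theorem~\ref{thm:det} and complementation, the good sequences are recognized by a deterministic parity automaton with $2^{\poly(n)}$ states and $O(n^2)$ priorities. Let $z_0$ be its initial state and $\Delta$ its transition function.

\begin{definition}
A \emph{request} is a triple $x=(i,\pi,z)$, where $i$ is a group index, $\pi$ is a profile and $z$ is a state of this deterministic automaton. There is also an initial request $x_0=(1,*,z_0)$. For a label $\ell=(\pi',E)$ and $j\neq i$, put $x[\ell,j]=(j,\pi',\Delta(z,E))$.

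The game $\G$ starts at $x_0$. At $x=(i,\pi,z)$, Eve chooses a set $S$ of labels such that $\B(i,\pi,S)$ is nonempty over $\C_i$, and she loses if there is none. Adam chooses $\ell\in S$ and $j\ne i$, and the game continues from $x[\ell,j]$. Eve wins an infinite play if the links chosen by Adam form a good sequence.
\end{definition}

This is a finite parity game, in which $(i,\pi,z)$ has the priority of $z$.

\begin{lemma}\label{lem:complete}
If $\A$ is nonempty over the $\LG$-frames, then Eve wins $\G$.
\end{lemma}

\begin{proof}
Let $\A$ accept $(\M,w_0)$, where $\M=(W,R,V)$ is an $\LG$-model, and let $\sigma$ be a strategy as in Theorem~\ref{thm:pos}. A \emph{$\sigma$-path} is a finite play with at least one move that starts at a winning position and follows $\sigma$. All its positions are winning. Its \emph{weight} is the largest priority of its positions other than the last. Since $\sigma$ is positional, an infinite concatenation of $\sigma$-paths is a play won by Eve, so the $\limsup$ of their weights is even. Define
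\begin{align*}
\Path(v,v')&=\{(q,p,q')\mid\text{some $\sigma$-path of weight $p$ leads from $(v,q)$ to $(v',q')$}\},\\
\pi(v)&=\big(V(v)\cap P,\ \{q\mid (v,q)\text{ is winning}\},\ \Path(v,v)\big).
\end{align*}
For $r\in W$, let $\M_{i,r}$ be the $A_i$-reduct of $\M$ in which each $v$ is labelled by $(\pi(v),\Path(r,v))$. Let $S_r$ be the set of these labels. We claim that $\B(i,\pi(r),S_r)$ accepts $(\M_{i,r},r)$, and that $\B(1,*,S_{w_0})$ accepts $(\M_{1,w_0},w_0)$.

Eve clearly wins from the conjunct $\inv$ and from the test on the label of $r$. Any other conjunct is $\step_i(q_0,0,q_0)$, where $(r,q_0)$ is winning. Eve maintains the following invariant. At $(v,\step_i(h))$ with $h=(q_0,p,q)$, she has recorded a $\sigma$-path of weight $p$ from $(r,q_0)$ to $(v,q)$, except at the start, when her record has no moves. In both cases $(v,q)$ is winning.

If $q$ is not foreign to $i$, she follows $\sigma$. So she is never stuck, and a test succeeds. A move to $(v',\nxt(h,\Omega(q),q'))$ extends her record by one move, of weight $\Omega(q)$.

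If $q$ is foreign to $i$, the test $q\in\Theta$ succeeds. Suppose that Adam selects $(e,q')$. If $(q,e,q')\notin\Path(v,v)$, she chooses the test and wins. Otherwise she moves to $\nxt(h,e,q')$ and extends her record by a $\sigma$-path of weight $e$ from $(v,q)$ to $(v,q')$.

In either case, when the play reaches $(v',(h',e))$, the record has grown by a $\sigma$-path of weight $e$, and it shows that $h'\in\Path(r,v')$. Hence the test $h'\in E$ succeeds and the invariant is restored. In an infinite play the priorities $e$ are the weights of consecutive $\sigma$-paths, so Eve wins. This proves the claim.

In $\G$, Eve keeps a state $r_m$ of $\M$, starting with $r_0=w_0$, and plays $S_{r_m}$. When Adam chooses a label, she takes $r_{m+1}$ such that this label is $(\pi(r_{m+1}),\Path(r_m,r_{m+1}))$. Her moves are legal by the claim. A trace in the resulting links gives an infinite concatenation of $\sigma$-paths, so the sequence of links is good.
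\end{proof}

For the converse, let $f$ be a positional winning strategy for Eve in $\G$, and let $X_f$ be the set of requests that are reachable under $f$. For each $x=(i,\pi,z)\in X_f$, choose any witness $(N_x,r_x)$ for $(i,\pi,f(x))$. We glue copies of these witnesses, called \emph{components}, into a \emph{cactus}.
\begin{itemize}
\item The top component is a copy of $N_{x_0}$. It \emph{owns} all its states.
\item Suppose that a component with request $x$ and group $i$ owns a state $v$ with label $\ell$. For each $j\ne i$ we attach a fresh copy $K_{v,j}$ of $N_{x[\ell,j]}$, identifying its root with $v$. The component $K_{v,j}$ owns its other states.
\end{itemize}
The second rule applies because $\ell\in f(x)$, and so $x[\ell,j]\in X_f$. Every state $v$ has exactly one owner. We write $(U(v),\Theta(v),J(v))$ for its profile there, and give it the valuation $U(v)$. As the root of $K_{v,j}$, it has the same profile and the link $J(v)$.

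\begin{lemma}\label{lem:sound}
The cactus is an $\LG$-model, and $\A$ accepts it at the root of the top component.
\end{lemma}

\begin{proof}
Each state lies in exactly one component of each group. So the $A_i$-reduct is a disjoint union of frames from $\C_i$.

For each component, fix a winning strategy for Eve in the acceptance game of its automaton from Translation~\ref{tr:local}. We call the play of $\A$ on the cactus the \emph{real} play. During it, Eve keeps a stack of \emph{sessions}. A session consists of a component and a finite \emph{local} play on it that follows the fixed strategy. In local plays we are free to choose Adam's moves, and every test that Adam could select must succeed.

The first session is on the top component, and its local play moves to the conjunct $\step_1(q_I,0,q_I)$. At each real position $(v,q)$ the following will hold.
\begin{quote}
$(\dagger)$ The component of the last session owns $v$. If $i$ is its group, then the local play is at $(v,\step_i(q_0,p,q))$. Here $q_0$ is the mode in which the session was opened, and $p$ is the largest priority of a real position that has been left since then, or $0$ if there is none.
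\end{quote}
Eve handles the position $(v,q)$ in three stages.

\emph{Opening.} Suppose that $q$ is $j$-modal with $j\ne i$. Adam could select the test $q\in\Theta$, so $q\in\Theta(v)$. Therefore $\step_j(q,0,q)$ is a conjunct of the initial expression for $K_{v,j}$. Eve suspends the current session and opens one on $K_{v,j}$, whose local play moves to that conjunct. For any other $q$ she skips this stage.

\emph{Moving.} The local position of the last session now offers the same choices as $(v,q)$, to the same player. For a modality this holds because all the successors of $v$ for that agent lie in the session's component. Eve copies her local move to the real play, or Adam's real move to the local play. So she is not stuck, and if $\delta(q)$ is a test then it succeeds. When the real play moves to $(v',q')$, the local play moves to $(v',(h',\Omega(q)))$. The arc $h'=(q_0',p',q')$ records the opening mode of this session and its largest priority so far. Adam could select the test $h'\in E$, so $h'$ belongs to the link of $v'$ in this component.

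\emph{Closing.} If the component owns $v'$, the local play proceeds to the $\step$ expression of $h'$, and $(\dagger)$ holds. Otherwise $v'$ is its root, so $h'\in J(v')$. Eve then closes this session and resumes the previous one. That session was suspended at $v'$, in the $\step$ expression of an arc $h$ that ends in the foreign mode $q_0'$. She lets Adam select the conjunct $(p',q')$. Since $h'\in J(v')$, her winning local strategy must move to $\nxt(h,p',q')$, a mode of priority $p'$. The local play proceeds to the $\step$ expression of that mode, and again $(\dagger)$ holds.

Thus Eve wins all finite real plays. For an infinite one, consider the sessions that are never closed.

Suppose that there are finitely many, and take the last of them. From its opening on, the real play splits into finite nonempty segments. Each segment is a single move made in this session, or the whole lifetime of a session opened directly above it. Each adds to the local play one visit to a mode $(h,e)$, where $e$ is the largest priority of a position left during the segment. All other local positions have priority $0$. So the local play is infinite and has the same $\limsup$ of priorities as the real play. Hence Eve wins.

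Suppose that there are infinitely many, on components $K_0,K_1,\dots$. Let the session on $K_m$ be opened at the real position $(r_m,q_m)$. Let $p_m$ be the largest priority left between that opening and the opening of the session on $K_{m+1}$. The state $r_{m+1}$ is owned by $K_m$; let $E_m$ be its link there. By the construction of the cactus, $E_0E_1\cdots$ is the sequence of links in a play of $\G$ that follows $f$, and so it is good.

For $m\ge1$, the session on $K_m$ has made at least one move before its final suspension. By $(\dagger)$, the last mode $(h,e)$ that it visited has $h=(q_m,p_m,q_{m+1})$, and this visit was at $r_{m+1}$. Adam could select the test $h\in E$ there, so $h\in E_m$. These arcs form a trace, and therefore $\limsup_m p_m$ is even. This is also the $\limsup$ of the real play, so Eve wins.
\end{proof}

\subsubsection{The Transfer Theorem}

\begin{theorem}\label{thm:transfer}
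Let $\LG=\C_1\otimes\dots\otimes\C_k$.
\begin{enumerate}
\item Given oracles for nonemptiness over $\C_1,\dots,\C_k$, nonemptiness over the $\LG$-frames is decidable in deterministic time $2^{\poly(n)}$ for automata of size $n$. All queries have size $\poly(n)$, and the algorithm depends only on the partition of $\Ag$.
\item An automaton that uses only agents in $A_i$ is nonempty over the $\LG$-frames if and only if it is nonempty over $\C_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $k\ge2$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound} and Theorem~\ref{thm:pos}, it suffices for part 1 to solve $\G$. Let $X$ be the set of requests, $X_e$ the set of those with priority $e$, and $c$ the largest priority. For $x=(i,\pi,z)$ and $Y\subseteq X$, put
\[
S(x,Y)=\{\ell\mid x[\ell,j]\in Y\text{ for all }j\ne i\}.
\]
Let $\mathit{Pre}(Y)$ be the set of requests from which Eve can force the next request to lie in $Y$. By monotonicity in $S$, we have $x\in\mathit{Pre}(Y)$ if and only if $\B(i,\pi,S(x,Y))$ is nonempty over $\C_i$. This is one oracle query.

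By the fixed-point description of winning regions \cite{EJ91,Wal02}, the requests from which Eve wins form the set
\[
\eta_cY_c.\ \cdots\ \mu Y_1.\,\nu Y_0.\ \bigcup_{e\le c}\big(X_e\cap\mathit{Pre}(Y_e)\big),
\]
where $\eta_e$ is $\nu$ for even $e$ and $\mu$ for odd $e$. Plain iteration evaluates the union at most $(|X|+1)^{c+1}$ times. Since $|X|=2^{\poly(n)}$ and $c=O(n^2)$, the total time is $2^{\poly(n)}$.

For part 2, one direction follows by taking the $A_i$-reduct. For the other, take a model on a frame $F_i\in\C_i$, and choose any $F_j\in\C_j$ for $j\ne i$. On the product of their sets of states, let the agents in $A_j$ change only the $j$-th coordinate, according to $F_j$. Let the $i$-th coordinate determine the valuation. Each $A_j$-reduct is a disjoint union of copies of $F_j$, and the $i$-th projection is a bounded morphism for the agents in $A_i$.
\end{proof}

\subsection{Translating Towards Trees}

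We next give a large supply of tractable classes.

\begin{definition}
An \emph{interpretation} $I$ consists of a finite alphabet $\Gamma$, an MSO sentence $\theta$, and MSO formulas $\mathit{dom}(x)$ and $\eta_\alpha(x,y)$ for each agent $\alpha$, over $\Gamma$-labelled infinite binary trees. Each tree $t$ that satisfies $\theta$ and has a nonempty domain defines a frame $I(t)$. A frame class is \emph{regular} if, for some $I$, the same formulas are satisfiable over the class and over the frames $I(t)$.
\end{definition}

\begin{theorem}\label{thm:regular}
Every regular frame class is tractable.
\end{theorem}

\begin{proof}
We first replace $\eta_\alpha$ by a walk in the tree, as Bloem and Engelfriet \cite{BE97} do for finite trees. By Theorem~\ref{thm:trees}, let $\mathcal N_\alpha$ be a nondeterministic parity automaton that accepts a tree with two marks, on nodes $u$ and $v$, exactly when $\mathit{dom}(u)$, $\mathit{dom}(v)$ and $\eta_\alpha(u,v)$ hold.

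For a node $y$ of an unmarked tree, let $\mathit{Down}_\alpha(y)$ be the set of states from which $\mathcal N_\alpha$ accepts the subtree at $y$. Let $\mathit{Up}_\alpha(y)$ be the set of states that occur at $y$ in a partial run of the following kind. The run is defined on all nodes except the proper descendants of $y$. It starts in the initial state, obeys the transitions at the nodes other than $y$, and is accepting on each infinite branch of its domain.

Enrich the label of each node $y$ with the sets $\mathit{Up}_\alpha(y)$, $\mathit{Down}_\alpha(y0)$ and $\mathit{Down}_\alpha(y1)$, for all $\alpha$. Also record whether $y$ is the root, a left child or a right child, and whether $\mathit{dom}(y)$ holds. All of this is MSO-definable. So a fixed tree automaton recognizes the correctly enriched trees that satisfy $\theta$.

Given $u$ and $v$, let $Z$ be the set of nodes on the shortest path between them, and let $z$ be its highest node. Both marks lie in $Z$. Hence $\mathcal N_\alpha$ accepts the marked tree if and only if one can choose a transition at each node of $Z$, for its marked label, so that
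\begin{itemize}
\item the transitions at adjacent nodes agree;
\item the state at $z$ belongs to $\mathit{Up}_\alpha(z)$; and
\item each child $y\notin Z$ of a node in $Z$ receives a state in $\mathit{Down}_\alpha(y)$.
\end{itemize}
A fixed nondeterministic finite automaton $\mathcal W_\alpha$ can walk from $u$ up to $z$ and then down to $v$, guessing and checking these transitions. It needs to remember only the last transition and direction. Thus $v$ is an $\alpha$-successor of $u$ in $I(t)$ exactly when $\mathcal W_\alpha$, started at $u$, can stop successfully at $v$.

Now let $\A$ have size $n$. We define a two-way alternating automaton on enriched trees that also carry a valuation from $2^P$ at each node. In one conjunct it checks $\theta$ and the enrichment. In the other, Eve walks down to a node of the domain, and the automaton simulates $\A$ from there. Tests and Boolean transitions are performed at the current node. At $\diam{\alpha}q'$ Eve runs $\mathcal W_\alpha$, and at $[\alpha]q'$ Adam does. The simulation resumes in mode $q'$ where the walk stops successfully.

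A player whose walk fails loses. Eve's walks have priority $1$, Adam's have priority $0$, and mode $q$ has priority $\Omega(q)+2$. So a player who walks forever also loses, and finite walks do not affect the winner.

This automaton is nonempty exactly when $\A$ is nonempty over the frames $I(t)$. By Theorem~\ref{thm:aut}, that is equivalent to nonemptiness over the given class. It has $O(n)$ states and priorities, and a description of length $2^{O(n)}$. Theorem~\ref{thm:trees} completes the proof.
\end{proof}

A frame is \emph{weakly connected} if any two distinct successors of a state are related in at least one direction.

\begin{proposition}\label{prop:examples}
The following single-agent frame classes are regular:
\begin{enumerate}
\item the fifteen classes defined by $D,T,B,4,5$;
\item the transitive frames with no infinite path ($\lo{GL}$), the partial orders with no infinite strictly ascending chain ($\lo{Grz}$), and, for each $m$, the frames of out-degree at most $m$;
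\item every MSO-definable frame class that consists of transitive, weakly connected frames and is closed under arbitrary subframes, such as $\lo{K4.3}$, $\lo{S4.3}$, $\lo{GL.3}$ and $\lo{Grz.3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider countable rooted models. Indeed, given an accepted pointed model, close its point under the choices of a positional winning strategy, and under one chosen successor for each state that has one. The submodel on this countable set is still accepted. It stays in the class, because seriality is preserved and the other conditions pass to subframes.

Countable trees can be encoded in the binary tree. We put the root at the empty word, and the children of $u$ at marked nodes $u1^j0$. The child relation $\rho$ is then MSO-definable.

For part 1, unravel the model into a tree. Take the least relation that contains $\rho$ and satisfies the required conditions among $T,B,4,5$. The original frame satisfies these Horn conditions, so the projection onto it preserves the new edges, and is therefore a bounded morphism. With $\bar\rho=\rho\cup\rho^{-1}$, the closures for $\lo K,\lo B,\lo{K4},\lo{K5},\lo{K45},\lo{B4}$ are, respectively,
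\[
\rho,\qquad \bar\rho,\qquad \rho^+,\qquad \rho\cup\rho^{-1}\bar\rho^{\,*}\rho,\qquad \bar\rho^{\,*}\rho,\qquad \bar\rho^{\,+}
\]
(compare \cite{DN05}). For $\lo T,\lo{TB},\lo{S4},\lo{S5}$ we add the identity to $\rho,\bar\rho,\rho^+,\bar\rho^{\,+}$. For $D$, the sentence $\theta$ says that every node has a child. All these relations are MSO-definable, and all the resulting frames belong to the class.

For part 2, unravel the relation, or its strict part in the case of $\lo{Grz}$. The tree has no infinite branch in the first two cases and out-degree at most $m$ in the third, and $\theta$ can say so. Take the relations $\rho^+$, $\rho^*$ and $\rho$, respectively. The frames belong to the class, and the projection is again a bounded morphism.

For part 3, any two distinct states of a rooted frame are related in at least one direction. So the frame is a countable linear order of clusters, each of which is a single irreflexive state or carries the universal relation. The antichain $\{00,11\}^*01$ is densely ordered, without endpoints, by the lexicographic order. Embed the order of the clusters into it. Put the states of the cluster at $u$ on marked nodes $u1^j$, and mark $u$ separately if the cluster is irreflexive. The relation of the frame is MSO-definable from the marks. Let $\theta$ say that the marks have this form and that the resulting frame satisfies the sentence defining the class.
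\end{proof}

\subsection{Embedding $\lo K^\mu$}

The lower bound follows the pattern of Spaan's $\mathsf{PSPACE}$-hardness theorem for fusions without recursion \cite{Spaan93}. We use the notation of dynamic logic, in which a group stands for the union of its agents.

\begin{translation}
Let $s_0,s_1,s_{\mathrm n},s_{\mathrm c}$ be new propositional variables, and put
\[
\gamma_b=A_1^*;\,s_b?;\,A_2^*;\,s_{\mathrm n}?\quad(b=0,1),\qquad\qquad \gamma=\gamma_1^*;\,\gamma_0;\,s_{\mathrm c}?\,.
\]
For a single-agent formula $\varphi$, we obtain $\mathsf F(\varphi)$ by replacing $\Diamond$ with $\diam{\gamma}$ and $\Box$ with $[\gamma]$.
\end{translation}

The usual fixed-point definitions of $\diam\gamma\psi$ and $[\gamma]\psi$ contain $\psi$ once, so $\mathsf F(\varphi)$ has linear length.

\begin{theorem}\label{thm:hard}
Suppose that $\C_1$ contains a rooted frame with at least three states and $\C_2$ contains one with at least two. Then $\varphi$ is satisfiable over arbitrary frames if and only if $\mathsf F(\varphi)$ is $\LG$-satisfiable. In particular, $\LG$-satisfiability is $\EXP$-hard.
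\end{theorem}

\begin{proof}
A model of $\mathsf F(\varphi)$, with the relation that $\gamma$ denotes, is a model of $\varphi$.

Conversely, let $\varphi$ hold at the root of a countable tree. Encode it in the binary tree as above, using $s_{\mathrm c}$ as the mark. Let $F_1\in\C_1$ have a root and two further states $u_0,u_1$, and let $F_2\in\C_2$ have a root and a further state $y$.

Start with one state that satisfies $s_{\mathrm n}$. At each $s_{\mathrm n}$-state, attach a copy of $F_1$ by its root, and make $s_b$ true at the copy of $u_b$. At each $s_b$-state, attach a copy of $F_2$ by its root, and make $s_{\mathrm n}$ true at the copy of $y$. These three variables hold nowhere else. Finally, keep attaching frames from the classes $\C_j$ where they are missing, so that in the limit each state lies in exactly one frame of each group.

The result is an $\LG$-frame. Its $s_{\mathrm n}$-states form a binary tree in which $\gamma_b$ leads exactly to the $b$-th child. Give them the valuation of the encoded tree. Then $\gamma$ denotes the child relation of the original tree, so $\mathsf F(\varphi)$ holds at the root. Hardness follows from Theorem~\ref{thm:K}.
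\end{proof}

\subsection{Complexity Results}

\begin{corollary}\label{cor:dec}
Let $\LG=\C_1\otimes\dots\otimes\C_k$.
\begin{enumerate}
\item $\LG$-satisfiability is decidable if and only if satisfiability over each $\C_i$ is decidable.
\item $\LG$ is tractable if and only if each $\C_i$ is tractable.
\item The set of $\LG$-satisfiable formulas depends only on the sets of formulas that are satisfiable over $\C_1,\dots,\C_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:aut} and~\ref{thm:transfer}.
\end{proof}

\begin{example}
The single-agent $\mu$-calculus is decidable over the frames of $\lo{wK4}$, $\lo{K4.1}$, $\lo{K4.2}$, $\lo{S4.1}$ and $\lo{S4.2}$ \cite{BBF21}. It is also decidable over finite symmetric frames \cite{DL15}, and hence over their disjoint unions. So every logic that assigns to each agent one of these classes, or a regular class, is decidable.
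\end{example}

\begin{corollary}\label{cor:exp}
If every $\C_i$ is regular, or more generally tractable, then $\LG$-satisfiability is in $\EXP$. It is $\EXP$-complete if, in addition, one of the classes contains a rooted frame with at least three states and another contains one with at least two. In particular, satisfiability is in $\EXP$ for every classical logic, and it is $\EXP$-complete for those with at least two agents.
\end{corollary}
\begin{proof}
Use Theorems~\ref{thm:regular} and~\ref{thm:hard}, Corollary~\ref{cor:dec} and Proposition~\ref{prop:examples}. The universal relation on three states satisfies all of $D,T,B,4,5$.
\end{proof}

For classical logics the lower bound was already known \cite[Proposition~6]{AAAFI22}. For a single symmetric agent, the upper bound also follows directly from \cite{Vardi98}.

\section{Finite Models for $\LG$}\label{sec:finite}

The finite model property does not always transfer: $\lo{S5}$ has it, but $\lo{S5}\otimes\lo{S5}$ does not \cite{DL13}. We show that it does transfer when all components but one can be entered through a state to which no other state leads.

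\begin{definition}
A frame class \emph{admits entry copies} if, for each of its frames and each state $w$, there is a set $A^\circ$ of agents with $w\in R_\alpha(w)$ for all $\alpha\in A^\circ$, such that adding any finite number of \emph{entry copies} of $w$ gives a frame in the class. An entry copy is a new state $w'$ with $R_\alpha(w')=R_\alpha(w)\cup\{w'\}$ for $\alpha\in A^\circ$, and $R_\alpha(w')=R_\alpha(w)$ for the other agents. No other edges are added.
\end{definition}

Sending the entry copies to $w$, and fixing all other states, is a bounded morphism.

\begin{theorem}\label{thm:fmp}
If every $\C_i$ has the finite model property, and all but at most one of them admit entry copies, then $\LG$ has the finite model property.
\end{theorem}

\begin{proof}
We may assume that $k\ge2$ and that $\C_2,\dots,\C_k$ admit entry copies. Let $\A$ be the automaton of an $\LG$-satisfiable formula. By Lemma~\ref{lem:complete}, Eve has a positional winning strategy $f$ in $\G$. By Theorem~\ref{thm:aut} and the hypothesis, we can choose finite witnesses $(N_x,r_x)$ for all $x\in X_f$.

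If the group of $x$ is not $1$, add to $N_x$ an entry copy of $r_x$ with the same label, and make it the root. This is again a witness. Let $\M$ be the cactus built from these modified witnesses and the unmodified witnesses of group $1$. By Lemma~\ref{lem:sound}, $\A$ accepts $\M$. A component of $\M$ whose request $x$ has a group other than $1$ owns exactly a copy of $N_x$.

If a state $v$ has label $\ell$ in an owner with request $x$, write $x(v,j)$ for $x[\ell,j]$. We build a finite model $\M'$ in three stages.
\begin{enumerate}
\item Take the top component, and one \emph{shared} copy of $N_x$ for each $x\in X_f$ whose group is not $1$. Each of these owns all its states.
\item At each state $v$ of a shared copy, attach a fresh copy of $N_{x(v,1)}$ by its root. This copy owns its other states.
\item Consider each state $v$ obtained so far, and each $j\ne1$ that is not the group of its owner. For the agents in $A_j$, make $v$ an entry copy of the root $r_y$ of the shared copy of $N_y$, where $y=x(v,j)$.
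\end{enumerate}
As before, the valuation of a state comes from its label in its owner. The $A_1$-reduct of $\M'$ is a disjoint union of frames of witnesses. For $j\ne1$, the $A_j$-reduct is a disjoint union of shared copies, each with finitely many entry copies of its root. So $\M'$ is a finite $\LG$-model.

We define $g:\M\to\M'$ by induction on the depth of components. On the top component it is the identity. On the states owned by a component with request $x$, of a group other than $1$, it is the natural map onto the shared copy of $N_x$. If a component of group $1$ is attached at $v$, then $g(v)$ lies in a shared copy, and $g$ maps the component isomorphically onto the one attached at $g(v)$.

The map $g$ preserves the label of each state and the request of its owner, so $x(g(v),j)=x(v,j)$. We check that it maps $R_\alpha(v)$ onto $R_\alpha(g(v))$, for $\alpha\in A_j$. If $j=1$, this holds because $g$ is an isomorphism on each component of group $1$. If $j\ne1$ is the group of the owner of $v$, it holds because no edge of $N_x$ leads to an entry copy. Otherwise both $v$ and $g(v)$ are entry copies of $r_y$, for the same $y=x(v,j)$, and it holds again.

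Thus $g$ is a bounded morphism, and $\A$ accepts $\M'$.
\end{proof}

\begin{theorem}\label{thm:cube}
A classical logic has the finite model property if and only if no agent has the class $\lo B$, $\lo{DB}$ or $\lo{TB}$, and at most one agent has the class $\lo{B4}$ or $\lo{S5}$.
\end{theorem}

\begin{proof}
For the ``if'' direction we apply Theorem~\ref{thm:fmp}. The classes $\lo K,\lo D,\lo{K4},\lo{D4},\lo{K5},\lo{D5},\lo{K45},\lo{D45}$ admit entry copies with $A^\circ=\emptyset$, and $\lo T$ and $\lo{S4}$ admit them with $A^\circ=\{\alpha\}$. It remains to see that these ten classes, $\lo{B4}$ and $\lo{S5}$ each have the finite model property.

For conditions among $D,T,4$ we argue as in \cite{AAAFI22}. Replace each modality by the modality of the reflexive, transitive, or reflexive and transitive closure, as required, and add the conjunct $\Inv(\Diamond\mathtt{tt})$ for $D$. The new formula is satisfiable. By Theorem~\ref{thm:K} it has a finite rooted model, whose closure belongs to the class and satisfies the original formula.

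The remaining classes are euclidean. In a rooted euclidean model, the relation is universal on the states that are reachable in at least one step. Two such states are bisimilar, with respect to the variables of the formula, if they agree on these variables. Identifying them gives a finite model in the same class.

For the ``only if'' direction we use a standard infinity axiom (compare \cite{Vardi98,DL13,DL15}). If an agent $\alpha$ has class $\lo B$, $\lo{DB}$ or $\lo{TB}$, let $m=3$ and $\alpha_0=\alpha_1=\alpha_2=\alpha$. Otherwise let $m=2$, and let $\alpha_0,\alpha_1$ be distinct agents with class $\lo{B4}$ or $\lo{S5}$. With indices modulo $m$, put
\[
\chi=\mu X.\bigwedge_{s<m}\big(c_{s+1}\to[\alpha_s](c_s\to X)\big),\qquad
\varphi=c_0\land\Inv\Big(\chi\land\bigwedge_{s<m}(c_s\to\diam{\alpha_s}c_{s+1})\Big).
\]
Take the states $\mathbb N$, and let $c_s$ hold at $l$ exactly when $l\equiv s\pmod m$. Give every agent a loop at every state, and join $l$ and $l+1$ in both directions by $\alpha_l$. This is an $\LG$-model. For $l\equiv s+1$, the only possible $\alpha_s$-successor of $l$ that satisfies $c_s$ is $l-1$. So $\chi$ holds everywhere, by induction on $l$, and $\varphi$ holds at $0$.

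Any model of $\varphi$ has a path $v_0,v_1,\dots$ such that $v_l$ satisfies $c_l\land\chi$ and $v_{l+1}\in R_{\alpha_l}(v_l)$. If the model is finite, then $v_l=v_{l'}$ for some $l<l'$ with $l\equiv l'\pmod m$. By symmetry, this cycle can be traversed backwards. Hence each state on it enters the approximations of $\chi$ strictly later than its predecessor on the cycle, which is impossible.
\end{proof}

\begin{remark}
Theorem~\ref{thm:cube} settles the case of exactly one agent with $B$ or $5$, which is left open in \cite[Section~5]{AAAFI22}. It also corrects \cite[Remark~3]{AAAFI22}, according to which the property fails whenever two agents have $B$ or $5$. For example, the logic of any number of $\lo{D45}$ agents has the finite model property. The terminating tableaux of \cite{AAAFI22} assume a bound on the size of models, and Theorem~\ref{thm:cube} identifies exactly the logics that have one.
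\end{remark}

\section{Conclusions}\label{sec:concl}

We reduced satisfiability for the $\mu$-calculus over a fusion of frame classes to satisfiability over the individual classes. Decidability and tractability therefore transfer in both directions. We obtained an $\EXP$ bound for all fusions of regular classes, which include the classical logics, and we determined which classical logics have the finite model property.

\paragraph{Future Work}
Tractability concerns automata whose tests may be exponentially long. We have not shown that an $\EXP$ bound for formulas alone transfers to fusions. It would be useful to know which of the decidable classes in \cite{BBF21} are tractable, beyond those covered by Proposition~\ref{prop:examples}. Our cactus is in general infinite, so Theorem~\ref{thm:transfer} does not address satisfiability in finite models when the finite model property fails. Finally, one may ask whether Translation~\ref{tr:local} can also be used to transfer completeness of axiomatizations.

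\end{document}
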